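\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Par}[1]{\medskip\noindent{\bf #1}~}
\newcommand{\kk}{\Bbbk}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\val}{\operatorname{val}}
\newcommand{\TE}{\mathrm{TwoEnds}}
\newcommand{\ang}[1]{\langle #1\rangle}

\title{The Optimal Effectiveness of Deterministic Wait-Free\\ At-Most-Once Algorithms Is $n-2m+3$ for Large $n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the at-most-once problem, $m$ asynchronous crash-prone processes perform as many of $n$ jobs as they can, and no job may be performed twice. The effectiveness of an algorithm is the number of jobs that it performs in the worst case. For deterministic algorithms that use read/write registers and tolerate $m-1$ crashes, Kentros and Kiayias achieved effectiveness $n-2m+2$ and asked whether the gap to the upper bound $n-m+1$ can be closed. We determine the optimum for every $m\ge2$ and all $n$ above a threshold that depends on $m$: it is exactly $n-2m+3$. Thus their algorithm is within one job of optimal in this range. The impossibility proof counts executions modulo $2$ and shows that the counts satisfy a polynomial identity that is incompatible with distinct jobs. It gives no explicit value for the threshold.
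\end{abstract}

\section{Introduction}

The \emph{at-most-once problem}, posed by Kentros, Kiayias, Nicolaou and Shvartsman~\cite{KKNS09}, asks $m$ asynchronous processes to perform $n$ jobs without ever repeating one. It models actions for which a repetition is worse than an omission, such as delivering a dose of medicine or using a piece of a one-time pad. The processes communicate through atomic read/write registers, and all but one of them may crash. An algorithm is judged by its \emph{effectiveness}, the number of jobs that it is certain to perform.

Some jobs must be lost. A process may crash just as it is about to perform a job, and no other process can tell whether it did so. This limits the effectiveness to $n-m+1$~\cite{KKNS09}. The deterministic algorithm of Kentros and Kiayias~\cite{KK13} has effectiveness $n-2m+2$. It gives up a second set of $m-1$ jobs so that competing processes always have room to move out of each other's way. The first open question of their paper is whether deterministic algorithms can bridge this gap.

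We show that, when there are enough jobs, exactly one job of the second set can be recovered. So deterministic symmetry breaking costs $m-2$ jobs on top of the $m-1$ lost to crashes.

\Par{Related Work:}
The first algorithms for the problem appear in~\cite{KKNS09}. They are optimal for two processes. For general $m$, the bounds $n-2m+2$ and $n-m+1$ are the best published ones that we know of. Censor-Hillel~\cite{Hillel10} reached the upper bound with a randomized algorithm. Kentros, Kari and Kiayias~\cite{KKK12} studied a \emph{strong} variant, in which the loss may depend only on the processes that participate, and showed that it has consensus number~$2$. That result does not bound the loss in the original problem, where an algorithm may reserve jobs for absent processes. Chlebus and Kowalski~\cite{CK15} considered the exclusive selection of infinitely many names. There the supply never runs out, and the optimal loss of a non-blocking algorithm is $m-1$.

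The closest classical task is renaming~\cite{ABDPR90,HS99}. For $k$ processes drawn from a large set, $2k-1$ names suffice, and Casta\~neda and Rajsbaum~\cite{CR10,CR12} proved that $2k-2$ names suffice exactly when $k$ is not a prime power. Attiya and Paz gave a counting proof of the impossibility~\cite{AP16}, and recently a new proof of both directions~\cite{AP26}. These bounds need many more potential participants than actual ones, or an equivalent symmetry requirement. In our problem the $m$ identities are fixed, and we need a bound that involves nearly all of them at once. The uncertainty that we exploit is how many jobs each process will get to perform.

Our proof borrows several tools. The pairing of immediate snapshot executions~\cite{BG93} in Lemma~\ref{lem:pair} is that of~\cite{AR02,AP16}. The weightings that it produces resemble the designs used for pigeonhole principles in proof complexity~\cite{BCEIP98}. Lemma~\ref{lem:inject} is a special case of Wilson's rank formula~\cite{Wilson90}, and our proof of it uses a binomial sum like the one in~\cite{AP26}. Lemma~\ref{lem:W} uses McCoy's argument on zero divisors~\cite{McCoy42}, in the noncommutative form of~\cite{Hirano02}. Lemma~\ref{lem:frob} combines the alternation technique of Razmyslov and Zubrilin~\cite{Razmyslov74,Zubrilin95} with Dickson's invariants~\cite{Dickson11}. We prove all of these steps in full.

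\Par{Contributions:}
Our main result is Theorem~\ref{thm:main}. For every $m\ge 2$ there is a number $n_0(m)$ such that, for all $n\ge n_0(m)$, the best effectiveness of a deterministic read/write algorithm that tolerates $m-1$ crashes is exactly $n-2m+3$.

The algorithm is the easy half, and it works for all $n\ge m\ge2$. The main contribution is the matching impossibility result. It puts no limit on the number of registers, their size, or the running time. Some condition on $n$ is necessary, since for $n=m\ge3$ one job can always be performed while $n-2m+3\le0$. Our proof shows that $n_0(m)$ exists but does not estimate it.

The same proof settles a multi-shot form of renaming. If $m\ge2$ processes make at most $T$ requests for distinct names, and $T$ is large enough in terms of $m$, then a deterministic wait-free read/write algorithm needs exactly $T+m-2$ names (Corollary~\ref{cor:names}).

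\Par{Outline:}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:alg} describes the algorithm and Section~\ref{sec:analysis} analyzes it. Section~\ref{sec:weight} turns any more effective algorithm into a solution of a linear system. Section~\ref{sec:algebra} shows that this system has no solution when $n$ is large. Section~\ref{sec:main} combines the results, and Section~\ref{sec:concl} concludes.

\section{Model, Definitions, and Efficiency}
\label{sec:model}

We use the model of~\cite{KKNS09,KK13}.

\subsection{Model and Adversary}

There are $m$ processes, with identifiers $1,\dots,m$. Each is a deterministic automaton. A step of a process reads one atomic register, writes one atomic register, or is local. An adversary interleaves the steps and may crash up to $f<m$ processes. A crashed process takes no further steps. An execution is \emph{fair} if every process that does not crash either halts or takes infinitely many steps.

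\subsection{At-Most-Once Problem and Effectiveness}

The jobs are $1,\dots,n$, where $n\ge m$. Process $p$ performs job $j$ by a local step $\mathsf{do}_{p,j}$.

\begin{definition}
An algorithm \emph{solves the at-most-once problem} if no execution contains two $\mathsf{do}$ steps for the same job. Its \emph{effectiveness} with $f$ crashes is the least number of jobs performed in a fair execution with at most $f$ crashes.
\end{definition}

We study the wait-free case $f=m-1$. Let $E^*(n,m)$ be the largest effectiveness of a deterministic solution in this case. We use the following bound only for $m=2$.

\begin{theorem}[\cite{KKNS09}]
\label{thm:known}
With $f<m$ crashes, every solution has effectiveness at most $n-f$.
\end{theorem}

\section{Algorithm $\TE$}
\label{sec:alg}

Algorithm $\TE$ is shown in Figure~\ref{fig:alg}. Process $m$ takes the jobs $n,n-1,\dots$ in order and competes with nobody. The other processes start at the low end. They settle their conflicts by the rank-based rule of~\cite{ABDPR90}, as do the processes in~\cite{KK13}. Counters stop the two sides before they meet. Working from both ends is the idea behind the two-process algorithms of~\cite{KKNS09}.

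\Par{Shared Variables.}
Process $p$ is the only writer of a register $count_p$. If $p<m$, it is also the only writer of registers $slot_{p,1},\dots,slot_{p,n}$. All registers are initially $0$.

\begin{figure}[ht]
\hrule\medskip
\begin{tabbing}
xxx\=xx\=xx\=xx\=\kill
{\bf for} $a=1,2,\dots$ {\bf do}\\
1\>$count_p\gets a$\\
2\>read $count_1,\dots,count_m$; {\bf if} their sum exceeds $n-m+2$ {\bf then} halt\\
3\>{\bf if} $p=m$ {\bf then} $j\gets n+1-a$\\
4\>{\bf else} $j\gets0$ and {\bf repeat}\\
5\>\>read every $slot_{k,b}$ with $(k,b)\ne(p,a)$; let $\mathrm{SEEN}$ be the set of values read\\
6\>\>{\bf if} $j\neq0$ and $j\notin\mathrm{SEEN}$ {\bf then} go to line 9\\
7\>\>$j\gets$ the $p$-th smallest positive integer outside $\mathrm{SEEN}$\\
8\>\>$slot_{p,a}\gets j$\\
9\>$\mathsf{do}_{p,j}$
\end{tabbing}
\hrule
\caption{Algorithm $\TE$: code for process $p$}
\label{fig:alg}
\end{figure}

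We call one iteration of the outer loop a \emph{request}. A request is \emph{announced} at line~1, and it is \emph{admitted} if it passes line~2.

\section{Correctness and Effectiveness Analysis}
\label{sec:analysis}

Lemma~\ref{lem:safe} shows that $\TE$ never repeats a job, and Lemma~\ref{lem:halt} shows that it terminates. Theorem~\ref{thm:alg} then counts the jobs performed.

\begin{lemma}
\label{lem:safe}
Algorithm $\TE$ selects only jobs in $\{1,\dots,n\}$ and solves the at-most-once problem.
\end{lemma}
\begin{proof}
Consider a finite execution. Suppose that processes $1,\dots,m-1$ have $a_L$ admitted requests in total and that process $m$ has $a_R$. The admitted request that was announced last counts all of them at line~2. Hence $a_L+a_R\le n-m+2$.

At line~5 a process sees at most $a_L-1$ positive values. Every value chosen at line~7 is therefore at most $(a_L-1)+(m-1)\le n-a_R$. Process $m$ selects distinct jobs from $\{n-a_R+1,\dots,n\}$. So the two sides never select the same job.

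Suppose that two requests on the low side both reach line~9 with job $j$. The last value that each of them writes to its slot is $j$. The request that makes this write later then reads $j$ in the other slot. It cannot pass line~6, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:halt}
In a fair execution of $\TE$, every process that does not crash halts.
\end{lemma}
\begin{proof}
Only finitely many requests are admitted, so a process can run forever only in lines 5--8. Suppose that the set $P$ of such processes is not empty. From some point on, the only slots that change are the current slots of the processes in $P$. Let $j_1<j_2<\cdots$ be the positive integers that appear in none of the other slots.

Eventually each $k\in P$ writes only values that are at least $j_k$. Let $p=\min P$. From then on $p$ sees none of $j_1,\dots,j_p$ at line~5. So it chooses $j_p$ and leaves the loop in its next iteration, a contradiction.
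\end{proof}

\begin{theorem}
\label{thm:alg}
For all $n\ge m\ge2$, algorithm $\TE$ has effectiveness at least $n-2m+3$ with $m-1$ crashes.
\end{theorem}
\begin{proof}
In a fair execution with at most $m-1$ crashes, some process halts. By then at least $n-m+3$ requests have been announced. Each process has at most one announced request whose job has not been performed. Hence at least $n-2m+3$ jobs are performed.
\end{proof}

\section{From Algorithms to Weightings}
\label{sec:weight}

In this section and the next we fix $m\ge3$ and put
\[
s=m-3 .
\]
Let $\kk$ be the algebraic closure of the field with two elements. We show that an algorithm of effectiveness $n-2m+4$ yields the following object.

\begin{definition}
Let $T\ge0$, and let $U$ be a set of $T+s$ jobs. An \emph{allocation} is a tuple $C=(C_1,\dots,C_m)$ of lists of jobs from $U$ in which no job occurs twice and whose total length $|C|$ is at most $T$. We write $U\setminus C$ for the set of unused jobs, and $C+_pj$ for the result of appending $j$ to $C_p$. A \emph{weighting of depth $T$} is a function $\mu$ from allocations to $\kk$ such that
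\begin{equation}
\label{eq:balance}
\mu(C)=\sum_{j\in U\setminus C}\mu(C+_pj)\qquad\text{for every process $p$, whenever }|C|<T .
\end{equation}
Its \emph{mass} is its value on the empty allocation.
\end{definition}

We first put an algorithm in a convenient form. We may assume that every register has a single writer, because atomic multi-writer registers have a deterministic wait-free implementation from single-writer ones~\cite{VA86}. We also let a halted process take idle local steps forever.

Fix a reachable state. A \emph{schedule} is a sequence of nonempty sets of processes, called \emph{blocks}. To execute a block, each of its members takes one step, and the members that are about to write go first. The \emph{history} of a process is the sequence of its steps, with the values that it reads. For a tuple $h=(h_1,\dots,h_m)$ of finite histories, let $\kappa(h)$ be the number, modulo $2$, of schedules that produce exactly $h$ from the fixed state.

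\begin{lemma}
\label{lem:pair}
For all $h$ and $p$ we have $\kappa(h)=\sum_{h'}\kappa(h')$, where $h'$ ranges over the tuples obtained by extending $h_p$ by one step.
\end{lemma}
\begin{proof}
Take a schedule counted on the right, and find the block that contains the last step of $p$. If this block is $\{p\}\cup B$ with $B$ nonempty and $p\notin B$, replace it by the two blocks $\{p\},B$. If it is $\{p\}$ and another block $B$ follows, merge the two.

These operations are inverse to each other. They change at most the value read by $p$ in its last step. Indeed, if that step is a write, the members of $B$ see it in both schedules, and otherwise it does not affect them. So the paired schedules cancel. The unpaired schedules are those that end with the block $\{p\}$. Deleting this block gives exactly the schedules that produce $h$.
\end{proof}

\begin{lemma}
\label{lem:weighting}
Let $T=n-2m+3\ge0$. If $E^*(n,m)\ge T+1$, then there is a weighting of depth $T$ and mass $1$.
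\end{lemma}
\begin{proof}
Take an algorithm of effectiveness at least $T+1$. Say that $p$ \emph{claims} $j$ when it reaches a state whose next step is $\mathsf{do}_{p,j}$. No job is claimed twice in an execution, since pending $\mathsf{do}$ steps can always be executed.

Run the processes alone, one after another, each until its first claim. Each of them does make a claim. Otherwise crashing the others would give a fair execution that performs no job. We start all schedules from the resulting state. Let $U$ be the set of the $n-m=T+s$ jobs that are still unclaimed. We call later claims \emph{new}.

Let $b_1,\dots,b_m\ge0$ have sum at most $T$. Consider the schedules in which no process $p$ takes a step once it has made $b_p$ new claims. We show that there are finitely many. If not, K\"onig's lemma gives an infinite one. Crash the processes that occur in it only finitely often. This gives a fair execution with at most $m-1$ crashes. In it, process $p$ performs at most $b_p$ jobs, so at most $T$ jobs are performed. This contradicts the effectiveness.

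For an allocation $C$, let $\mu(C)$ be the sum of $\kappa(h)$ over all $h$ such that, for each $p$, the list of new claims in $h_p$ is $C_p$ and $h_p$ ends at the last of them. If $C_p$ is empty, we require $h_p$ to be empty. The sum is finite, and the mass is $1$.

To prove~\eqref{eq:balance}, apply Lemma~\ref{lem:pair} repeatedly, extending the history of $p$ until it contains one more claim. By the finiteness shown above, this stops after boundedly many rounds. In every tuple that some schedule produces, the additional claim is a job of $U\setminus C$.
\end{proof}

\section{Analysis of Weightings}
\label{sec:algebra}

In this section we prove that every weighting of large enough depth has mass $0$.

We describe linear statistics of a weighting by words in which some positions are marked. Lemma~\ref{lem:inject} says that a nonzero statistic with few marks stays nonzero if we add $N$ further marks in all possible ways, where $N$ is a power of two. This is a consequence of the jobs being distinct.

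We then build a nonzero statistic that this operation destroys. The model is the identity $(x+uy)^q=x^q+u^qy^q$, which holds for commuting $x,y$ when $q$ is a power of two. Our letters do not commute. However, Lemma~\ref{lem:remove} shows that having only $s=m-3$ spare jobs forces a polynomial identity on them. Lemmas~\ref{lem:uniform} and~\ref{lem:W} use this identity to select a suitable statistic. Lemma~\ref{lem:frob} supplies the substitute for commutativity, and Theorem~\ref{thm:mass} completes the argument.

\subsection{Expressions and Marks}

Give each process $p$ two letters, $x_p$ and $y_p$. Let $A$ be the $\kk$-algebra that they generate, subject only to the rule that letters of different processes commute. A \emph{word} $w$ is thus a tuple of $m$ strings, one for each process, and the words form a basis of $A$. The total length of $w$ is $|w|$. Its occurrences of letters $y_p$ are its \emph{marks}. An element of $A$ has at most $M$ marks if it is a combination of such words. For a set $I$ of processes, $A_I$ is the subalgebra spanned by the words \emph{on $I$}, that is, the words that use only letters of processes in $I$. We write $A_p$ for $A_{\{p\}}$.

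Let $\lambda$ be a variable that commutes with $A$. Let $\cF$ be the free left $A[\lambda]$-module on symbols $\Phi_0,\Phi_1,\dots$, and put $\Phi_{-1}=0$. We call the elements of $\cF$ \emph{expressions}. The term $w\lambda^\ell\Phi_r$ has \emph{depth} $|w|+\ell$. Its \emph{weight} is $r$ plus the number of marks of $w$.

Let $\mu$ be a weighting of depth $|w|+\ell$ with job set $U$. Take commuting variables $v_j$ for $j\in U$, with $v_j^2=0$. For $B\subseteq U$, let $v^B=\prod_{j\in B}v_j$, and let $e_r(B)$ be the $r$-th elementary symmetric polynomial in the variables of $B$. Define
\[
\val_\mu(w\lambda^\ell\Phi_r)=\sum_C\mu(C)\;v^{C(w)}\;e_r(U\setminus C).
\]
Here $C$ ranges over the allocations whose lists have the same lengths as the strings of $w$, and $C(w)$ is the set of jobs in marked positions. The value is homogeneous, of degree equal to the weight. In particular, $\val_\mu(\lambda^T\Phi_0)$ is the mass of $\mu$. We extend $\val_\mu$ linearly.

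\begin{definition}
An expression is \emph{null} if, for every $T$, its part of depth $T$ has value $0$ on all weightings of depth $T$. An expression $F$ is \emph{negligible} if $\lambda^\ell F$ is null for all sufficiently large $\ell$. We write $F\equiv F'$ if $\lambda^\ell(F-F')$ is null for all $\ell\ge0$.
\end{definition}

Our goal is to show that $\Phi_0$ is negligible. Note that multiplication by $\lambda$ need not preserve nullity. We apply the definitions to power series one coefficient at a time, and we put $\Psi=\sum_r\Phi_rt^r$.

\begin{lemma}
\label{lem:rules}
\begin{enumerate}
\item[(a)] If $F$ is null and $a\in A$, then $aF$ is null.
\item[(b)] If $r>\ell+s$, then $\lambda^\ell\Phi_r$ is null.
\item[(c)] For every process $p$ we have $(\lambda+x_p)\Psi\equiv t\,y_p\Psi$. Consequently $\lambda^\ell\Psi\equiv(x_p+ty_p)^\ell\Psi$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\mu_j(C)$ be the value of $\mu$ on the allocation obtained by putting $j$ at the front of $C_p$. Then $\mu_j$ is a weighting on $U\setminus\{j\}$ whose depth is one less than that of $\mu$. For $F$ of this depth,
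\[
\val_\mu(x_pF)=\sum_j\val_{\mu_j}(F),\qquad \val_\mu(y_pF)=\sum_jv_j\val_{\mu_j}(F).
\]
(b) There are only $\ell+s$ jobs.

(c) Apply~\eqref{eq:balance} to the empty allocation, and use $e_r(U)=e_r(U\setminus\{j\})+v_je_{r-1}(U\setminus\{j\})$. This shows that $\lambda^{\ell+1}\Phi_r$ and $\lambda^\ell(x_p\Phi_r+y_p\Phi_{r-1})$ have the same value. Recall that the characteristic is~$2$.
\end{proof}

By part (a), the negligible expressions form an $A[\lambda]$-submodule, and so do the expressions $F\equiv0$.

Next we define the operation that adds marks. For a central variable $u$, let $\sigma_u$ be the automorphism of $A[u]$ that sends each $x_p$ to $x_p+uy_p$ and fixes each $y_p$. Extend it to $\cF[[u]]$ by
\[
\sigma_u(w\lambda^\ell\Phi_r)=\sigma_u(w)\,\lambda^\ell\sum_{a\ge0}\binom{r+a}{a}u^a\Phi_{r+a}.
\]
Write $\sigma_u=\sum_au^aD^{(a)}$. We have $\sigma_u\sigma_{u'}=\sigma_{u+u'}$, so $\sigma_u$ is its own inverse. It follows that
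\begin{equation}
\label{eq:shift}
\sigma_u(G)\,F=\sigma_u\bigl(G\,\sigma_u(F)\bigr)\qquad\text{for }G\in A,\ F\in\cF .
\end{equation}
The operator $D^{(a)}$ marks $a$ more jobs in all possible ways. Therefore
\[
\val_\mu(D^{(a)}F)=e_a(U)\,\val_\mu(F).
\]
In particular, $D^{(a)}$ preserves both nullity and negligibility. The next lemma is a partial converse.

\begin{lemma}
\label{lem:inject}
Let $N$ be a power of two. Suppose that all terms of $F$ have weight less than $N$ and depth at least $3N$. If $D^{(N)}F$ is null, then $F$ is null.
\end{lemma}
\begin{proof}
We may assume that $F$ has a single depth and a single weight $r<N$. Let $\val_\mu(F)=\sum_{|B|=r}f_Bv^B$. By hypothesis, $\sum_{B'\subseteq Y}f_{B'}=0$ for every set $Y$ of $r+N$ jobs.

Fix $B$, and choose a set $Q$ of $2N-1$ jobs disjoint from $B$. Add up the equations for all $Y=B\cup Y'$ with $Y'\subseteq Q$ and $|Y'|=N$. A set $B'\subseteq B\cup Q$ with $|B'\cap Q|=c$ is counted $\binom{2N-1-c}{N-1}$ times. For $0\le c<N$, Lucas's theorem shows that this number is odd only when $c=0$, that is, when $B'=B$. Hence $f_B=0$.
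\end{proof}

Finally, define
\[
\fa=\{a\in A:\ aw\Phi_r\text{ is negligible for all words $w$ and all }r\}.
\]
This is a two-sided ideal of $A$. By~\eqref{eq:shift}, it is closed under every $D^{(a)}$. It suffices to prove that $1\in\fa$.

\subsection{A Polynomial Identity}

For a set $Z$ of processes, define the Vandermonde product
\[
\Delta_Z=\prod_{p,k\in Z,\ p<k}(x_p+x_k).
\]
Suppose that the processes are partitioned as $Z\cup Y\cup\{i\}$, where $Y$ may be empty. Let $X$ be a right ideal of $A_{Y\cup\{i\}}$. We consider the following condition.
\begin{quote}
(U)\quad For every word $w$ on $Z$ and every $M$, there is an $\ell_0$ such that $\Delta_Zw\,\xi\,\lambda^\ell\Phi_r$ is null for all $\ell\ge\ell_0$, all $r\le s$, and all $\xi\in X$ with at most $M$ marks.
\end{quote}
The next lemma is the only place where the bound on the number of spare jobs is used. Its proof moves letters to process $i$ and finds a polynomial of degree at most $m-3$ that is divisible by $t^{m-2}$.

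\begin{lemma}
\label{lem:remove}
Suppose that $Y=\emptyset$ or that (U) holds. Put $g=\prod_{p\in Y}x_p$. For every word $w$ on $Z\cup Y$ and every $M$, the series
\[
\Delta_Z\,\xi\,g^b\,w\,\Psi
\]
is null for all $\xi\in X$ with at most $M$ marks, provided that $b$ is large enough in terms of $w$ and~$M$.
\end{lemma}
\begin{proof}
We compute modulo null expressions. By Lemma~\ref{lem:rules}(a,b), the series $a\Psi$ is then a polynomial in $t$ of degree at most $s$, for every $a\in A$. We use induction on $|w|$, for all $M$ at once.

Let $K$ be the set of processes whose strings in $w$ are nonempty. Write $w=w'\prod_{p\in K}c_p$, where $c_p$ is the last letter of process $p$. For each $I\subseteq K$, put
\[
F_I=\Delta_Z\,\xi\,g^b\,w'\prod_{p\in I}x_p\prod_{p\in K\setminus I}y_p\;\Psi .
\]
The series in the statement is one of the $F_I$. We show that they all vanish.

\Par{Step 1: $F_I=t^{|I|}F_\emptyset$.}
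Let $p\in K\setminus I$. In the sum $F_{I\cup\{p\}}+tF_I$, the last letter of $p$ is replaced by $x_p+ty_p$. By Lemma~\ref{lem:rules}(c),
\[
(x_p+ty_p)\Psi\equiv(x_i+ty_i)\Psi .
\]
The letters of $i$ commute to the left until they reach $\xi$. The elements $\xi x_i$ and $\xi y_i$ lie in $X$ and have at most $M+1$ marks. The remaining word on $Z\cup Y$ is shorter than $w$. By induction, $F_{I\cup\{p\}}+tF_I=0$ for large $b$. This proves the step.

\Par{Step 2: $t^{|K|}F_\emptyset$ is divisible by $t^{m-2}$.}
Put $Z_0=Z\setminus K$ and $Y_0=Y\setminus K$. Then $|K|+|Z_0|+|Y_0|=m-1$. If $Y_0\neq\emptyset$, take $\ell_0$ from (U), applied to the part of $w'\prod_{p\in K}y_p$ on $Z$ and to the bound $M+|w|$. Let $b\ge\ell_0$. The letters of $Z_0\cup Y_0$ commute with $w'\prod_{p\in K}y_p$. So for some $a\in A$,
\[
F_\emptyset=a\,\Delta_{Z_0}\prod_{p\in Y_0}x_p^{\ell_0}\;\Psi .
\]
Replace each factor $x_p^{\ell_0}$ by $x_p^{\ell_0}+\lambda^{\ell_0}$. Each term that this adds contains $\lambda^{\ell_0}$ and has the form covered by (U). So the coefficients of $t^0,\dots,t^s$ do not change.

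Each new factor is a multiple of $\lambda+x_p$. Also, we can write each factor $x_p+x_k$ of $\Delta_{Z_0}$ as $(\lambda+x_p)+(\lambda+x_k)$ and expand. Every resulting product contains $\lambda+x_p$ for at least $|Z_0|-1$ different processes $p$. For any set $I$ of processes, Lemma~\ref{lem:rules}(c) gives
\[
\prod_{p\in I}(\lambda+x_p)\,\Psi\equiv t^{|I|}\prod_{p\in I}y_p\,\Psi .
\]
Hence the coefficient of $t^r$ in $F_\emptyset$ vanishes for all $r<|Y_0|+|Z_0|-1$. Note that every such $r$ is at most $s$. This proves the step.

\medskip
Thus $F_K=t^{|K|}F_\emptyset$ is divisible by $t^{m-2}$ and has degree at most $m-3$. So it is zero, and so are $F_\emptyset$ and all the $F_I$.
\end{proof}

We need two consequences. The first is the polynomial identity.

\begin{corollary}
\label{cor:vander}
If $|Z|\ge m-1$, then $\Delta_Z\in\fa$.
\end{corollary}
\begin{proof}
It suffices to treat $|Z|=m-1$. Apply Lemma~\ref{lem:remove} with $Y=\emptyset$ and $X=A_i$. It shows that $\Delta_Zw\Psi$ is null for every word $w$. By Lemma~\ref{lem:rules}(c), so is $\Delta_Zw\lambda^\ell\Psi$ for every $\ell$.
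\end{proof}

The second says that the large power of $\lambda$ in (U) can be traded for long strings on $Y$.

\begin{corollary}
\label{cor:long}
Suppose that (U) holds. Fix a word $w$ on $Z$ and numbers $M,\ell,r$. There is a $q_0$ such that $\Delta_Zw\,\xi\,\Omega\,\lambda^\ell\Phi_r$ is null whenever $\xi\in X$ has at most $M$ marks and $\Omega$ is a word on $Y$ with at most $M$ marks in which every process of $Y$ has at least $q_0$ letters.
\end{corollary}
\begin{proof}
Otherwise there is a sequence of counterexamples $(\xi,\Omega)$ in which the length of every string of $\Omega$ tends to infinity. The marks cut each string into at most $M+1$ runs of the letter $x_p$, some possibly empty. Pass to a subsequence in which each string has a fixed number of marks, and each run length is either constant or tends to infinity. Cut each string after its last growing run. This gives a fixed word $w_Y$ such that, for every $b$, all late members of the sequence have the form $\Omega=\Omega'g^bw_Y$.

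Replace $\lambda^\ell\Psi$ by $(x_i+ty_i)^\ell\Psi$. The coefficients of $\xi\Omega'(x_i+ty_i)^\ell$ lie in $X$ and have at most $2M+\ell$ marks. Lemma~\ref{lem:remove}, applied to the word $ww_Y$, now gives a contradiction.
\end{proof}

\subsection{Choosing a Statistic}
\label{ssec:choose}

From now on we assume, for a contradiction, that $1\notin\fa$. Fix an inclusion-maximal set $Z$ with $\Delta_Z\notin\fa$. Let $S$ be its complement and let $d=|Z|$. We have $d\ge1$, and $|S|\ge2$ by Corollary~\ref{cor:vander}. Define
\[
R=\kk[x_k:k\in Z],\qquad \chi(\theta)=\prod_{k\in Z}(\theta+x_k),\qquad \fb=\{\xi\in A_S:\Delta_Z\xi\in\fa\}.
\]
The ring $R$ is commutative and commutes with $A_S$. The set $\fb$ is a proper two-sided ideal of $A_S$. The maximality of $Z$ gives
\begin{equation}
\label{eq:integral}
\chi(x_p)\,\Delta_Z=\Delta_{Z\cup\{p\}}\in\fa\qquad\text{for all }p\in S .
\end{equation}

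We first show that this relation makes negligibility uniform over words of any length.

\begin{lemma}
\label{lem:uniform}
Fix a word $w$ on $Z$ and a number $M$. Let $\mathcal M$ be the $R[\lambda]$-span of the expressions $\Delta_Zw\,\Omega\,\Phi_r$, where $r\le M$ and $\Omega$ is a word on $S$ with at most $M$ marks. There is an $\ell_0$ such that $\lambda^{\ell_0}F\equiv0$ for every negligible $F\in\mathcal M$.

In particular, (U) holds for every $i\in S$, with $Y=S\setminus\{i\}$, and every right ideal $X\subseteq\fb$.
\end{lemma}
\begin{proof}
Call $\Omega$ \emph{short} if none of its strings contains $d$ consecutive unmarked letters. There are finitely many short words with at most $M$ marks. By~\eqref{eq:integral}, there is an $\ell_1$ such that
\[
\lambda^{\ell_1}\chi(x_p)\Delta_Zw\,\Omega\,\Phi_r\equiv0
\]
for all of these words, all $p\in S$ and all $r\le M$.

We claim that, modulo $\equiv$, each $\lambda^{\ell_1}\Delta_Zw\,\Omega\,\Phi_r$ is an $R$-combination of such expressions with short words that have the same number of marks. We use induction on $|\Omega|$. Putting a letter in front of a short word gives either a short word or a word $x_p^d\Omega'$, where $\Omega'$ is short and its string for $p$ does not begin with $x_p$. In the second case the displayed relation lowers the exponent $d$, because $\chi$ is monic. This proves the claim.

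So $\lambda^{\ell_1}\mathcal M$, taken modulo $\equiv$, is a finitely generated module over the Noetherian ring $R[\lambda]$. Its elements that are killed by a power of $\lambda$ form a finitely generated submodule. One power of $\lambda$ therefore kills them all.

For the last statement, note that $\Delta_Zw\,\xi\,\Phi_r=\Delta_Z\xi\,w\,\Phi_r$ is negligible when $\xi\in\fb$.
\end{proof}

Next we introduce identities that involve a single process $p$. Let $a_0,\dots,a_\nu$ be words on $\{p\}$. Define a linear map $P\mapsto\ang P$ from $\kk[\eta_1,\dots,\eta_\nu]$ to $A_p$ by
\[
\ang{\eta_1^{\alpha_1}\cdots\eta_\nu^{\alpha_\nu}}=a_0\,x_p^{\alpha_1}\,a_1\,x_p^{\alpha_2}\cdots x_p^{\alpha_\nu}\,a_\nu .
\]
Let $\delta=\prod_{a<b}(\eta_a+\eta_b)$. We call $\ang\delta$ a \emph{$\nu$-alternator} of $p$, with \emph{connecting words} $a_0,\dots,a_\nu$. All words in it have the same length, which we call its length. If $P$ is a monomial, then $\ang{\delta P}$ is again a $\nu$-alternator, since the extra letters can be absorbed into the connecting words.

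Let $V_{p,\nu}$ be the span of all $\nu$-alternators of $p$. These spaces are two-sided ideals of $A_p$, and $A_p=V_{p,1}\supseteq V_{p,2}\supseteq\cdots$. Let $\overline V_{p,\nu}$ be the span of all $D^{(a)}B$ with $B\in V_{p,\nu}$ and $a\ge0$. It is also a two-sided ideal of $A_p$, and it is closed under every $D^{(a)}$.

For $\nu=d+1$, the polynomial $\delta$ is the determinant of the matrix $(\eta_a^c)$ with $0\le c\le d$. Modulo $\chi(\eta_1),\dots,\chi(\eta_{d+1})$, the last column of this matrix is an $R$-combination of the others. So~\eqref{eq:integral} implies
\begin{equation}
\label{eq:alt}
V_{p,d+1}\subseteq\fb\qquad\text{for all }p\in S .
\end{equation}

The next lemma finds a prefix $W$ after which each process in $S$ has a well-defined largest size of alternator.

\begin{lemma}
\label{lem:W}
There are an element $W\in A_S$ and numbers $\nu_p\ge1$, for $p\in S$, with the following properties.
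\begin{enumerate}
\item[(a)] $W\,\overline V_{p,\nu_p+1}\subseteq\fb$ for every $p\in S$.
\item[(b)] $W\prod_{p\in S}B_pB'_p\notin\fb$ for some $\nu_p$-alternators $B_p,B'_p$ of $p$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $W\in A_S\setminus\fb$, let $\nu_p(W)$ be the largest $\nu$ with $WV_{p,\nu}\not\subseteq\fb$. It exists by~\eqref{eq:alt}. For $\xi\in A_S$ we have $\xi V_{p,\nu}\subseteq V_{p,\nu}A_S$. Hence $\nu_p(W\xi)\le\nu_p(W)$ whenever $W\xi\notin\fb$.

Choose $W_0\notin\fb$ that minimizes $\sum_p\nu_p(W_0)$, and put $\nu_p=\nu_p(W_0)$. Every right multiple of $W_0$ outside $\fb$ has the same numbers $\nu_p$. So we can append the alternators one at a time, and every such right multiple satisfies (b). It remains to find one that satisfies (a).

We work in $(A/\fa)[u]$. Consider the nonzero polynomials of the form
\[
f=\sigma_u(\Delta_ZW_0)\,\xi,\qquad\xi\in A_S .
\]
The choice $\xi=1$ gives one. Take $f$ of least degree. Let $h=\sum_ch_cu^c=\sigma_u(B)$, where $B\in V_{p,\nu_p+1}$ for some $p\in S$. For every $\xi'\in A_S$,
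\[
f\,\xi'\,h=\sigma_u\bigl(\Delta_ZW_0\,\sigma_u(\xi\xi')\,B\bigr)=0 .
\]
We claim that $f\xi'h_c=0$ for all $\xi'$ and $c$. If not, take the largest $c$ such that $f\xi'h_c\ne0$ for some $\xi'$. The coefficient of $u^{\deg f+c}$ in $f\xi'h$ is then the leading coefficient of $f$ times $\xi'h_c$, and it must vanish. So $f\xi'h_c$ is a nonzero polynomial of the allowed form and of smaller degree, a contradiction.

Therefore $f\,\overline V_{p,\nu_p+1}=0$ for all $p\in S$. Since $\kk$ is infinite, there is an $\alpha\in\kk$ with $f(\alpha)\ne0$. The automorphism $\sigma_\alpha$ of $A$ preserves $\fa$ and each $\overline V_{p,\nu}$. It sends $f(\alpha)$ to $\Delta_ZW_0\,\sigma_\alpha(\xi)$. So $W=W_0\,\sigma_\alpha(\xi)$ lies outside $\fb$ and satisfies (a).
\end{proof}

\subsection{Long Words That Resist Marking}

Consider the polynomial
\[
\Gamma(\theta)=\prod_{c\in\{0,1\}^\nu}(\theta+c_1\eta_1+\dots+c_\nu\eta_\nu).
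\]
We call its nonzero coefficients, other than the leading one, the \emph{Dickson coefficients}. They are homogeneous polynomials in $\eta_1,\dots,\eta_\nu$ of positive degree. We use two facts about $\Gamma$. First, $\prod_a(\theta+\eta_a)$ divides it. Second, when the $\eta_a$ take values in $\kk$, it depends only on the \emph{set} of these values. Indeed, it equals $\prod_{\omega\in\Lambda}(\theta+\omega)^{2^\nu/|\Lambda|}$, where $\Lambda$ is the additive group that they generate.

\begin{lemma}
\label{lem:frob}
Let $B=\ang\delta$ and $B'=\ang\delta'$ be $\nu$-alternators of $p$, possibly with different connecting words. Let $c$ be the sum of their lengths, and let $z$ be a Dickson coefficient. For every $N$ and every sufficiently large power of two $q$,
\[
D^{(a)}\bigl(\ang{\delta z^q}\,B'\bigr)\in\overline V_{p,\nu+1}\qquad\text{whenever }c<a\le N .
\]
\end{lemma}
\begin{proof}
Write $x,y$ for $x_p,y_p$, and let
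\[
\mathcal B=(A_p/\overline V_{p,\nu+1})[u,u']\big/\bigl((u+u')^{N+1}\bigr).
\]
Use variables $\eta_a$ for the first alternator and $\eta'_a$ for the second. Define a linear map $L\colon\kk[\eta,\eta']\to\mathcal B$ by
\[
L\bigl(P(\eta)P'(\eta')\bigr)=\sigma_u\ang{\delta P}\cdot\sigma_{u'}\ang{\delta P'}' .
\]
Put $\pi(\theta)=\prod_a(\theta+\eta_a)$ and $\pi'(\theta)=\prod_a(\theta+\eta'_a)$. We claim that $L$ vanishes on the ideal
\[
\mathcal I=\bigl(\pi(\eta'_b)^{N+1},\ \pi'(\eta_b)^{N+1}\ :\ 1\le b\le\nu\bigr).
\]

To prove this, treat the $\eta_a$ as central variables. Consider the linear map $L_1\colon\mathcal B[\eta]\to\mathcal B$ that sends $P(\eta)\beta$ to $\sigma_u\ang{\delta P}\,\beta$, for $\beta\in\mathcal B$. The product $\delta\cdot\pi(\theta)$ is the Vandermonde product in the $\nu+1$ variables $\eta_1,\dots,\eta_\nu,\theta$. So for $\beta\in\mathcal B$, the element $L_1\bigl(P\beta\,\pi(x+uy)\bigr)$ is the image under $\sigma_u$ of a combination of $(\nu+1)$-alternators, with coefficients in $\kk[u,u']$. It is therefore zero in $\mathcal B$. Hence $L_1$ vanishes on the two-sided ideal generated by $\pi(x+uy)$.

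The difference between $\pi(x+u'y)$ and $\pi(x+uy)$ is a multiple of $u+u'$. So that ideal contains $\pi(x+u'y)^{N+1}$. Multiplying the argument of $L$ by $\pi(\eta'_b)^{N+1}$ inserts exactly this factor into the second alternator. Thus $L$ vanishes on all multiples of $\pi(\eta'_b)^{N+1}$. Exchanging the roles of the two alternators handles $\pi'(\eta_b)^{N+1}$. This proves the claim.

At every common zero of $\mathcal I$, the tuples $\eta$ and $\eta'$ have the same set of entries, so $z(\eta)=z(\eta')$. By Hilbert's Nullstellensatz,
\[
z(\eta)^q+z(\eta')^q=\bigl(z(\eta)+z(\eta')\bigr)^q\in\mathcal I
\]
for every sufficiently large power of two $q$. Applying $L$, we obtain
\[
\sigma_u\ang{\delta z^q}\cdot\sigma_{u'}(B')=\sigma_u(B)\cdot\sigma_{u'}\ang{\delta z^q}'\qquad\text{in }\mathcal B .
\]

The polynomial $(u+u')^{N+1}$ is homogeneous. So the two sides have the same coefficient of $u^{a_1}u'^{\,a_2}$, modulo $\overline V_{p,\nu+1}$, whenever $a_1+a_2\le N$. On the left, this coefficient is zero if $a_2$ exceeds the length of $B'$. On the right, it is zero if $a_1$ exceeds the length of $B$. One of these holds if $a_1+a_2>c$. Summing the coefficients on the left over $a_1+a_2=a$ proves the lemma.
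\end{proof}

We can now prove the main result on weightings.

\begin{theorem}
\label{thm:mass}
For every $m\ge3$ there is a $T_0(m)$ such that every weighting of depth at least $T_0(m)$ has mass $0$.
\end{theorem}
\begin{proof}
If $1\in\fa$, then $\Phi_0$ is negligible and we are done. Otherwise take $Z$ and $S$ as in Section~\ref{ssec:choose}, and take $W$ and $\nu_p$ from Lemma~\ref{lem:W}. By part (b) of that lemma, some expression
\[
\Delta_Z\,w\,W\prod_{p\in S}B_pB'_p\;\Phi_r
\]
is not negligible, where $w$ is a word on $Z$ and $B_p,B'_p$ are $\nu_p$-alternators. Here we have absorbed a final word on $S$ into the $B'_p$. Among all such expressions, choose one with $r$ as small as possible. Put $G=\Delta_ZwW$.

Let $\cP$ be the polynomial ring over $R[\lambda]$ in variables $\eta_{p,a}$, $\eta'_{p,a}$ and $\tau_p$, for $p\in S$ and $1\le a\le\nu_p$. Define an $R[\lambda]$-linear map $\mathcal E\colon\cP\to\cF$ by
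\[
\mathcal E\Bigl(\prod_{p\in S}P_p(\eta_p)\,P'_p(\eta'_p)\,\tau_p^{\gamma_p}\Bigr)
=G\prod_{p\in S}\ang{\delta P_p}\,\ang{\delta P'_p}'\,x_p^{\gamma_p}\;\Phi_r ,
\]
using the connecting words of $B_p$ and $B'_p$. The expression $\mathcal E(1)$ is not negligible. We derive a contradiction in three steps.

\Par{Step 1: relations.}
Let $J$ be the ideal of $\cP$ generated by
\begin{enumerate}
\item[(i)] $\lambda+\tau_p$, for $p\in S$;
\item[(ii)] $\prod_a(\tau_p+\eta_{p,a})$, for $p\in S$;
\item[(iii)] $\chi(\theta)$, for each of the variables $\theta=\eta_{p,a},\ \eta'_{p,a},\ \tau_p$.
\end{enumerate}
Every expression in $\mathcal E(J)$ is negligible. For (i), this follows from $(\lambda+x_p)\Phi_r\equiv y_p\Phi_{r-1}$ and the minimality of $r$. For (ii), the factor of process $p$ lies in $V_{p,\nu_p+1}$, and Lemma~\ref{lem:W}(a) applies. For (iii), it follows from~\eqref{eq:integral}.

The number of marks in the image of $\mathcal E$ is bounded. So Lemma~\ref{lem:uniform} gives an $\ell_0$ such that all of $\mathcal E(\lambda^{\ell_0}J)$ is null.

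\Par{Step 2: marking.}
Let $P$ be a monomial in the variables $\eta,\eta',\tau$. Let $z=\prod_{p\in S}z_p(\eta_p)$, where each $z_p$ is a Dickson coefficient in $\nu_p$ variables. We show that $\mathcal E(\lambda^{\ell_0}Pz^q)$ is null for every sufficiently large power of two $q$.

Absorb $P$ into the connecting words. The expression becomes
\[
F_q=G\prod_{p\in S}H_p\;\lambda^{\ell_0}\Phi_r,\qquad H_p=\ang{\delta z_p^q}\,B'_p .
\]
Every word of $H_p$ has length at least $q$, while the weights in $F_q$ are bounded independently of~$q$. Choose $c$ to be at least $\ell_0+s$, at least the length of every word of $G$, and at least the sum of the lengths of $B_p$ and $B'_p$ for each $p$. Fix a power of two $N$ that exceeds $(m+2)c$ and all the weights in $F_q$. Neither $c$ nor $N$ depends on $q$.

The expression $D^{(N)}F_q$ is the sum of the terms
\[
D^{(a)}(G)\cdot F,\qquad F=\binom{r+a_0}{a_0}\prod_{p\in S}D^{(a_p)}(H_p)\;\lambda^{\ell_0}\Phi_{r+a_0},
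\]
over all choices with $a+a_0+\sum_pa_p=N$. In each term, one of these indices exceeds $c$. If $a>c$, the term is zero. If $a_0>c$, it is null by Lemma~\ref{lem:rules}(a,b).

Otherwise $a_i>c$ for some $i\in S$. For large $q$, Lemma~\ref{lem:frob} gives $D^{(a_i)}H_i\in\overline V_{i,\nu_i+1}$. This ideal is closed under marking, and marking does not change the lengths of strings. So for each $b\le N$, the expression $D^{(b)}F$ is a combination of expressions
\[
\xi\,\Omega\,\lambda^{\ell_0}\Phi_{r'}
\]
of weight at most $3N$. Here $\xi\in\overline V_{i,\nu_i+1}$, and $\Omega$ is a word on $Y=S\setminus\{i\}$ in which every process of $Y$ has at least $q$ letters.

The right ideal $X=W\,\overline V_{i,\nu_i+1}A_S$ is contained in $\fb$ by Lemma~\ref{lem:W}(a). It therefore satisfies (U), by Lemma~\ref{lem:uniform}. Corollary~\ref{cor:long} shows that $G\cdot D^{(b)}F$ is null for all $b\le N$, once $q$ is large. By~\eqref{eq:shift},
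\[
D^{(a)}(G)\cdot F=\sum_{b=0}^{a}D^{(a-b)}\bigl(G\cdot D^{(b)}F\bigr),
\]
so this term is null too.

Thus $D^{(N)}F_q$ is null for large $q$. When also $q\ge3N$, Lemma~\ref{lem:inject} shows that $F_q$ is null.

\Par{Step 3: conclusion.}
By (i) and (iii), every element of $\cP$ is congruent modulo $J$ to an $R$-combination of monomials in $\eta,\eta',\tau$ whose exponents are all less than $d$. There are finitely many such monomials $P$ and finitely many products $z$. Fix one power of two $q$ for which Step~2 applies to all of them. Let
\[
J'=\{Q\in\cP:\ \text{all of }\mathcal E(\lambda^{\ell_0}Q\cP)\text{ is null}\}.
\]
This is an ideal. By Steps 1 and 2 and Lemma~\ref{lem:rules}(a), it contains $J$ and every $z^q$.

Let $\Gamma_p$ be the polynomial $\Gamma$ in the variables $\eta_p$. By (i) and (ii), we have $\Gamma_p(\lambda)\in J$. Raise this relation to the power $q$. It shows that a power of $\lambda$ lies in the ideal generated by $J$ and the $q$-th powers of the Dickson coefficients of $\Gamma_p$. Multiplying these relations over all $p\in S$, we find that a power of $\lambda$ lies in $J'$. So $\mathcal E(1)$ is negligible, a contradiction.
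\end{proof}

\section{The Optimal Effectiveness}
\label{sec:main}

We now combine the algorithm with the results of the last two sections.

\begin{theorem}
\label{thm:main}
For every $m\ge2$ there is an $n_0(m)$ such that, for all $n\ge n_0(m)$, the optimal effectiveness of a deterministic at-most-once algorithm with read/write registers and $m-1$ crashes is
\[
E^*(n,m)=n-2m+3 .
\]
\end{theorem}
\begin{proof}
Theorem~\ref{thm:alg} gives $E^*(n,m)\ge n-2m+3$. For $m=2$, Theorem~\ref{thm:known} gives the reverse inequality.

Let $m\ge3$ and $n\ge\max\{m,\,T_0(m)+2m-3\}$. If $E^*(n,m)\ge n-2m+4$, then Lemma~\ref{lem:weighting} gives a weighting of mass $1$ and depth at least $T_0(m)$. This contradicts Theorem~\ref{thm:mass}.
\end{proof}

The result also has a form that does not mention jobs. Suppose that $m$ processes may each ask repeatedly for a name from a fixed set, with at most $T$ requests in total. Every request of a process that does not crash must return, and no name may be returned twice.

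\begin{corollary}
\label{cor:names}
For every $m\ge2$ and all $T$ that are large enough in terms of $m$, the smallest set of names for which this problem has a deterministic wait-free read/write solution has size $T+m-2$.
\end{corollary}
\begin{proof}
Lines 3--8 of $\TE$, with $n=T+m-2$, solve the problem. The proofs of Lemmas~\ref{lem:safe} and~\ref{lem:halt} apply, since $a_L+a_R\le T$.

For $m=2$, at least $T$ names are clearly needed. For $m\ge3$, suppose that $T+m-3$ names suffice. Repeat the proof of Lemma~\ref{lem:weighting} from the initial state, with returned names in the role of new claims. Wait-freedom gives the required finiteness. We obtain a weighting of depth $T$ and mass~$1$, which contradicts Theorem~\ref{thm:mass} for large $T$.
\end{proof}

\section{Conclusions}
\label{sec:concl}

For each $m\ge2$ and all sufficiently large $n$, the best deterministic read/write algorithms that tolerate $m-1$ crashes lose exactly $2m-3$ jobs. This answers the effectiveness question of~\cite{KK13} in that range. It also shows that, for $m\ge3$, the optimal effectiveness of the randomized algorithm of~\cite{Hillel10} cannot be matched deterministically there.

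The main remaining question is quantitative. Our proof relies on finite generation and on several extremal choices, and we have not extracted a bound on $n_0(m)$ from it. We do not know whether $n_0(m)$ is polynomial in $m$, or what $E^*(n,m)$ is below the threshold. We have also made no attempt to reduce the work of $\TE$. It would be interesting to know how much work is needed to lose only $2m-3$ jobs.

\end{document}
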